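# Which non-simplified pair-copula models survive a change of vine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way of dropping the simplifying assumption in a pair-copula construction (PCC) is to keep a parametric family for the conditional copula and let its parameter vary. This paper asks when such a model can be correct in more than one vine. Densities are assumed positive and smooth, and the families considered are the Gaussian, Student, Frank, Plackett, Clayton and Gumbel–Hougaard, reflections included. If two trivariate vines are both correct and neither expresses conditional independence, they must use the same family, which can be neither Plackett nor Gumbel–Hougaard. In every dimension, the densities for which each pair has such a copula given all other variables are then determined. They split into independent blocks that satisfy the simplifying assumption automatically, with one exception: a $d$-variate extension of Frank's copula with $2^d-d-1$ parameters.

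*AMS subject classifications:* 62H05, 62E10

*Keywords:* Compatibility, Conditional copulas, Frank copula, Simplifying assumption, Vines

## 1. Introduction

Much of the appeal of PCCs is that their building blocks can be chosen freely [1]. A trivariate copula density, however, has three such decompositions. Two of them are

$$c=c_{12}\,c_{23}\,c_{13|2}=c_{13}\,c_{23}\,c_{12|3},\tag{1}$$

where arguments are omitted. The blocks of one decomposition determine those of the others.

Acar, Genest and Nešlehová [3] showed that it can be misleading to take $c_{13|2}$ constant in the conditioning variable, as the simplifying assumption does. Building on [2], they keep a parametric family for this copula and estimate its parameter as an unknown smooth function, called the calibration function. They analyze their data twice in this way, first with a Gumbel–Hougaard copula for $C_{13|2}$ and then with a Frank copula for $C_{12|3}$.

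This raises a question. *Can two such models be correct at once, and which distributions admit one in every vine?* The unconditional copulas and the calibration functions are left free, so counting parameters gives no answer.

Earlier classifications start from a given multivariate class. Mesfioui and Quessy [9] computed the conditional copulas of Archimedean copulas. Following [7], Stöber, Joe and Czado [12] determined which Archimedean copulas and Normal scale mixtures are simplified. The survey [10] illustrates that the simplifying assumption is usually lost when the vine is changed. Whether the weaker assumption of [3] is also lost does not seem to have been studied.

The closest work on compatibility is the theory of conditionally specified distributions [6]. In particular, Arnold, Castillo and Sarabia identified the densities with Pareto conditionals [4] and characterized normality through bivariate conditionals [5]. There, the conditional distributions are prescribed on a fixed scale. Here, only their copulas are prescribed, and the conditional margins may vary arbitrarily. Once a common scale has been shown to exist, the last step of the classification below follows their method.

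Section 2 defines the models. Section 3 determines which families can be correct in two vines. Section 4 describes the exceptional Frank class, and Section 5 gives the classification in any dimension. Consequences for [3] are drawn in Section 6, and Section 7 concludes. Regularity conditions and the longer proofs are in the appendices.

Throughout, $\mathbf X=(X_1,\dots,X_d)$ has density $f$, and $F_{i|A}$ is the conditional distribution function of $X_i$ given $\mathbf X_A$. The index $-i$ refers to all variables but the $i$th, and $\Pi$ is the independence copula. The Normal and Student distribution functions are $\Phi$ and $T_\nu$.

## 2. Standard conditional copulas

The following families, in their usual parametrizations [1,11], will be called *standard*:

- Gaussian ($|\rho|<1$) and Student ($|\rho|<1$, $\nu>0$);
- Frank ($\theta\in\mathbb R$) and Plackett ($\theta>0$);
- Clayton ($\theta\ge0$) and Gumbel–Hougaard ($\theta\ge1$), and the families obtained from these two by reflecting one or both arguments.

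All but the Student family contain $\Pi$.

A pair $\{i,j\}$ is *standard* if the copula of $(X_i,X_j)$ given all other variables stays in one standard family. Its parameters, including $\nu$, may depend on the conditioning values. The pair is *active* if this copula is not identically $\Pi$.

Let $p=\partial C(a,b)/\partial b$. Direct differentiation gives the following relations.

$$\text{Gaussian:}\quad \Phi^{-1}(p)=\{\Phi^{-1}(a)-\rho\,\Phi^{-1}(b)\}/\sqrt{1-\rho^2}.\tag{2}$$

$$\text{Frank:}\quad \ln\{p/(1-p)\}=k_\theta(a)-\theta b.\tag{3}$$

$$\text{Clayton }(\theta>0):\quad \ln(p^{-\kappa}-1)=\ln(a^{-\theta}-1)+\theta\ln b,\qquad \kappa=\theta/(1+\theta).\tag{4}$$

$$\text{Student:}\quad T_n^{-1}(p)=\frac{T_\nu^{-1}(a)-\rho\eta}{\sqrt{(1-\rho^2)(\nu+\eta^2)/n}},\qquad n=\nu+1,\quad \eta=T_\nu^{-1}(b).\tag{5}$$

$$\text{Gumbel–Hougaard:}\quad -\ln p=\ell(w)-\ell(w_0),\qquad \ell(w)=w+(\theta-1)\ln w,\tag{6}$$

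where $w_0=-\ln b$ and $w^\theta=(-\ln a)^\theta+w_0^\theta$.

$$\text{Plackett:}\quad r:=\frac{1-2p}{2\sqrt{p(1-p)}}=R\sinh(m-\chi),\qquad \chi=\frac12\ln\frac a{1-a},\tag{7}$$

where $Re^{m}=\{1+(\theta-1)b\}/\sqrt\theta$ and $Re^{-m}=\{\theta-(\theta-1)b\}/\sqrt\theta$.

In (3), the function $k_\theta$ is determined by $\int_0^1p\,\mathrm db=a$. Any copula satisfying a relation of that form is therefore Frank's. Reflecting the second argument replaces $b$ by $1-b$. Reflecting the first replaces $(a,p)$ by $(1-a,1-p)$.

## 3. Two vines at a time

Take $d=3$ and write $(x,y,z)$ for $(x_1,x_2,x_3)$. Each decomposition in (1) gives a formula for $p=F_{1|23}(x|y,z)$. The first uses $a=F_{1|2}(x|y)$, $b=F_{3|2}(z|y)$ and a parameter $\theta(y)$. The second uses $\tilde a=F_{1|3}(x|z)$, $\tilde b=F_{2|3}(y|z)$ and a parameter $\tilde\theta(z)$.

The unknown functions $a$ and $\tilde a$ can be eliminated. Let $u$ be $p$ or a fixed smooth reparametrization of it. Because $\partial u/\partial x\ne0$, there are functions $V$ and $W$, called *fields*, such that

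$$\partial u/\partial z=V(u;y,z),\qquad \partial u/\partial y=W(u;y,z).$$

Equality of the mixed derivatives of $u$ gives the classical integrability condition

$$WV'-VW'=W_z-V_y,\tag{8}$$

where primes refer to $u$ and subscripts denote partial derivatives at fixed $u$. At a given $(y,z)$, the first family prescribes $V$ and $V_y$ up to finitely many constants, and the second does the same for $W$ and $W_z$. Thus (8) can be tested on explicit functions of one variable. This leads to the following result, proved in Appendix B.

**Theorem 1.** *Let $d=3$ and assume conditions* (A1)–(A3) *of Appendix* A. *If the pairs $\{1,3\}$ and $\{1,2\}$ are standard and active, then one of the following holds:*

(a) *both families are Gaussian;*

(b) *both are Frank;*

(c) *both are Student, with the same constant $\nu$;*

(d) *both are Clayton, with the same constant $\theta$, and $X_1$ is reflected in both or in neither.*

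All four cases occur. The trivariate Gaussian, Student and Clayton copulas give (a), (c) and (d).

For (b), let $m$ be smooth on $[0,2]$ with $m'>0$. Let $(X_2,X_3)$ have density proportional to $m'(y+z)$ on $(0,1)^2$, and set $X_1=m(X_2+X_3)+\varepsilon$ with an independent standard logistic error. By (3), both conditional copulas are Frank, with calibration function $s\mapsto m(s+1)-m(s)$. Two vines thus leave room for an arbitrary function. The third vine will remove this freedom.

## 4. A copula with Frank conditionals

A polynomial is *multi-affine* if it has degree at most one in each variable. Call

$$P(\mathbf t)=\sum_{A\subset\{1,\dots,d\}}\lambda_A\prod_{i\in A}t_i$$

*admissible* if all $\lambda_A\ge0$ and $P^{-2}$ is integrable on $(0,\infty)^d$. This holds whenever all $\lambda_A>0$, because $P$ then dominates a multiple of $\prod(1+t_i)$.

Let $\mathbf Y$ have density proportional to $P^{-2}$, and let $C_P$ be its copula. These densities belong to the Pareto-conditionals class of [4]; the point here is their link with Frank's family. For $i\ne j$, write

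$$P=P_{00}+P_{10}t_i+P_{01}t_j+P_{11}t_it_j,$$

where the four coefficients are polynomials in the other variables.

**Proposition 1.** *Let $P$ be admissible.*

(a) *The law of $\mathbf Y$ satisfies* (A1)–(A3). *The copula of $(Y_i,Y_j)$ given the other variables is Frank's, with parameter*

$$\theta_{ij}=\ln\frac{P_{10}P_{01}}{P_{00}P_{11}}.\tag{9}$$

(b) *$C_P$ determines $P$ up to a constant factor and a rescaling of each variable. The class thus has $2^d-d-1$ parameters.*

(c) *If $d\ge3$ and $\mathbf Y$ does not split into two independent subvectors, then some $\theta_{ij}$ is not constant.*

**Proof.** (a) One has $0\le t_i\,\partial P/\partial t_i\le P$. Hence, when some variables range over a compact set, $P^{-2}$ and its derivatives in these variables are dominated by a multiple of any one section of $P^{-2}$. Almost all sections are integrable, so all are, and (A1)–(A2) follow.

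Integrating $P^{-2}$ in $t_i$ gives $1/\{(P_{00}+P_{01}t_j)(P_{10}+P_{11}t_j)\}$. This is integrable in $t_j$ only if all four coefficients are positive, so (9) is well defined and smooth. If $\theta_{ij}=0$, the section factorizes. Otherwise, put

$$g(t_j)=\ln\frac{P_{10}+P_{11}t_j}{P_{00}+P_{01}t_j}.$$

The integral just computed is proportional to $g'$. Therefore $g(t_j)=g(0)-\theta_{ij}b$, where $b$ is the conditional distribution function of $Y_j$. The logit of $F_{i|-i}$ equals $\ln t_i+g(t_j)$, which has the form (3).

(b) The last formula shows that $C_P$ determines $\ln t_i$, as a function of $F_i(t_i)$, up to an additive constant.

(c) By the factorization recalled at the start of the proof of Theorem 2, two active pairs share a variable. Fixing the other $d-3$ variables at a generic point keeps both active, so one may take $d=3$.

Suppose that an active pair, say $\{1,2\}$, has a constant parameter $\theta\ne0$. Then $P_{10}P_{01}=e^\theta P_{00}P_{11}$, where the factors are affine in $t_3$. By unique factorization, and after exchanging $t_1$ and $t_2$ if needed,

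$$P=(1+\alpha t_1)(a_0+a_1t_3)+t_2(1+\beta t_1)(b_0+b_1t_3),\qquad \alpha\ne\beta.$$

All these constants are positive by (a). Formula (9) gives

$$e^{\theta_{13}}-1=\frac{(\alpha-\beta)(a_0b_1-a_1b_0)\,t_2}{(a_0+b_0t_2)(\alpha a_1+\beta b_1t_2)}.$$

This is constant only if $a_0b_1=a_1b_0$. In that case $Y_3$ is independent of $(Y_1,Y_2)$, which is excluded. □

For $d=2$, the class is Frank's family. For $d=3$, an example is

$$P=1+t_1t_2+t_1t_3+t_2t_3+\lambda(t_1+t_2+t_3+t_1t_2t_3),\qquad 0<\lambda<1.$$

All three calibration functions equal $2\ln\{(\lambda+t)/(1+\lambda t)\}$, where $t$ is the conditioning value. Conditional dependence thus passes from negative to positive in every vine. This construction differs from the Archimedean trivariate Frank copula, whose conditional copulas are of Ali–Mikhail–Haq type [9].

## 5. All vines at once

Every pair is the last edge of some regular vine. A distribution whose conditional copulas lie in standard families in every vine therefore has all its pairs standard. Only this consequence is assumed below. The two lemmas are proved in Appendix B.

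**Lemma 1.** *In cases* (c) *and* (d) *of Theorem* 1, *the pair $\{2,3\}$ is active.*

**Lemma 2.** *Let $d\ge3$ and assume* (A1)–(A2).

(a) *If all pairs are Gaussian, $\mathbf X$ has a Gaussian copula.*

(b) *If all pairs are Frank, $\mathbf X$ has copula $C_P$ for some admissible $P$.*

(c) *If all pairs are Student with one constant $\nu$, $\mathbf X$ has a Student copula.*

(d) *If all pairs are unreflected Clayton with one constant $\theta>0$, $\mathbf X$ has a Clayton copula.*

**Theorem 2.** *Let $d\ge3$ and assume* (A1)–(A2). *All pairs are standard, with calibration functions satisfying* (A3), *if and only if $\mathbf X$ splits into mutually independent blocks, each of which is*

(i) *a single variable, or a pair whose copula lies in a standard family; or*

(ii) *a vector with a Gaussian or Student copula; or*

(iii) *a vector with a Clayton copula, possibly after reflecting some components; or*

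(iv) *a vector with copula $C_P$ for some admissible $P$.*

*Take the blocks as small as possible. Then some calibration function is non-constant if and only if there is a block of type* (iv) *with at least three variables.*

**Proof.** Let $\mathcal G$ be the graph of active pairs. By the Hammersley–Clifford theorem [8], a positive continuous density factorizes over the cliques of $\mathcal G$. The connected components of $\mathcal G$ are thus the smallest independent blocks.

The conditional copulas of a Gaussian, Student or Clayton copula are constant and belong to the same family [12]. Together with Proposition 1, this proves sufficiency and the last assertion. For necessity, one may assume that $\mathcal G$ is connected.

First let $d=3$. Any two edges share a vertex, so by Theorem 1 all edges are Gaussian, all Frank, all Student or all Clayton. In the first two cases Lemma 2 applies at once, since these families contain $\Pi$. In the other two, $\mathcal G$ is complete by Lemma 1, and Theorem 1 gives a common constant $\nu$ or $\theta$. In the Clayton case, each variable is moreover reflected in both of its pairs or in neither. After these reflections are undone, Lemma 2 applies again.

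It follows that when $d=3$, whether or not $\mathcal G$ is connected, a pair whose family is not Frank has a constant conditional copula. Indeed, it is either inactive or contained in a block of type (i)–(iii).

Now let $d>3$. If all edges are Frank, use Lemma 2(b). Otherwise, let $\{i,j\}$ be an edge of another family. Apply the preceding remark to the law of $(X_i,X_j,X_k)$ given the other variables, for each $k$ in turn. This shows that the conditional copula of $\{i,j\}$ is constant, and hence never equal to $\Pi$.

If $\{i,k\}$ is an adjacent edge, fix the other $d-3$ variables at a value where it remains active. Theorem 1 and Lemma 1 apply to the resulting trivariate law. By connectedness, all edges are then Gaussian, all Student with one $\nu$, or all Clayton with one $\theta$ and consistent reflections. In the last two cases, adjacent edges always close into a triangle, so $\mathcal G$ is complete. Lemma 2 concludes the proof. □

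## 6. The data application revisited

In Section 8 of [3], cobalt and scandium given titanium are modeled by a Gumbel–Hougaard copula. Cobalt and titanium given scandium are modeled by a Frank copula. These are offered as alternative analyses, and Theorem 1 shows that they must be read that way. Under (A1)–(A3), no choice of unconditional copulas and calibration functions makes both correct, unless one of the two pairs is conditionally independent. The conflict remains if Frank's family is replaced by any other standard family, including Gumbel–Hougaard itself.

Section 5 of [3] finds that Frank and Plackett copulas give almost the same estimated curves. The two families nevertheless behave in opposite ways under a change of vine. A non-simplified Frank model can be correct in all three vines, whereas an active Plackett model excludes every active standard model in the other two.

The simulations in [3] use a Frank copula with parameter $(4u_2-2)^3$. By (9), a non-constant trivariate calibration function of type (iv) takes each value at most twice, counting multiplicity. The cubic has a triple zero. Under (A1)–(A3), it therefore cannot belong to a distribution that is standard in all three vines, whatever the unconditional copulas.

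## 7. Conclusion and discussion

Letting a copula parameter vary adds much flexibility within one vine, but little of it survives relabeling. For smooth positive densities and the six families studied here, a model that holds in every vine is forced to be simplified unless it contains a block $C_P$. In dimension three, the non-simplified models of this kind all lie in one four-parameter class.

These results concern exact specification and do not measure how well two incompatible models can approximate each other. For $d>3$, the copulas of $C_P$ are shown to be Frank only when all remaining variables are conditioned on. Other parametric families are not covered, although the necessary condition (8) applies to them as well.

## Appendix A

The regularity conditions are as follows.

(A1) The vector $\mathbf X$ takes values in a product of open intervals, on which $f$ and all its marginal densities, defined by integration, are finite, positive and continuous.

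(A2) Each $F_{i|A}$ is twice continuously differentiable in all its arguments.

(A3) The calibration functions are continuously differentiable.

These conditions pass to the conditional law of any subvector given the remaining variables.

## Appendix B

### Proof of Theorem 1

The points $(y,z)$ at which neither conditional copula is $\Pi$ form a non-empty open product set. Fields are evaluated at such a point. Put $L=-\ln p$. Differentiating (2)–(7) in $z$ gives the following forms, where $\lambda\neq0$ and all coefficients are continuously differentiable in $(y,z)$.

| Family | Scale | Field $V$ |
|---|---|---|
| Gaussian | $p$ | $\lambda\,\Phi'\{\Phi^{-1}(p)\}$ |
| Frank | $p$ | $\lambda p(1-p)$ |
| Clayton | $p$ | $\lambda p(1-p^\kappa)$, with $0<\kappa<1$ |
| Student | $p$ | $(\alpha q+\beta)T_n'(q)$, with $q=T_n^{-1}(p)$ and $\alpha\neq0$ unless $b=1/2$ |
| Gumbel–Hougaard | $L$ | $\lambda\{G(w)-G(w_0)\}$, with $G(w)=w^{-\theta}(w+\theta-1)$ and $\ell(w)=L+\ell(w_0)$ |
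| Plackett | $r$ | $\alpha r+\lambda\sqrt{R^2+r^2}$, with $R^2=1+(\theta-1)^2b(1-b)/\theta>1$ |

On the scale $p$, the Plackett field is

$$-2p(1-p)\Big[\alpha(1-2p)+\lambda\sqrt{1+4(R^2-1)p(1-p)}\Big].$$

The field $W$ has the same forms, with tildes on the coefficients. From now on, "reflected" refers to $X_1$ only, since reflecting the other argument just replaces $b$ by $1-b$. One may reflect $X_1$, or exchange $X_2$ and $X_3$, without loss of generality. Three facts will be used.

**(F1)** On the scale $p$, Frank and Plackett fields are analytic at both ends of $[0,1]$, with a simple zero at one end at least. Unreflected Clayton and Gumbel–Hougaard fields are analytic at $p=1$, with a simple zero there. Analyticity holds jointly with the coefficients.

**(F2)** Let $W\not\equiv0$ be neither Gaussian nor unreflected Gumbel–Hougaard. On the scale $L$, for large $L$, there are convergent expansions

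$$W=\sum_{k\ge0}\mu_ke^{-k\gamma L},\qquad W_z=\sum_{k\ge0}(\mu_{k,z}-k\gamma_z\mu_kL)\,e^{-k\gamma L}.$$

Here $\gamma=\tilde\kappa$ for unreflected Clayton fields, $\gamma=1/\tilde n$ for Student fields, and $\gamma=1$ otherwise. For the Student case, note that $T_n(q)=|q|^{-n}K(n,q^{-2})$ for large negative $q$, with $K$ positive and analytic. Hence $1/|q|$ is analytic in $p^{1/n}$. Finally, $\mu_k\ne0$ for some $k\ge1$, because $W$ is analytic on $L>0$ and tends to zero as $L\to0$.

**(F3)** Neither $b=\tilde b$ nor $b=1-\tilde b$ can hold for all $(y,z)$. Indeed, $b$ and $\tilde b$ are the two partial derivatives of $C_{23}$. The first identity gives $C_{23}(u,v)=0$ for $u+v\le1$, and the second gives $C_{23}(u,u)=u$. Both contradict (A1).

**Case 1: $V$ is unreflected Gumbel–Hougaard and $W$ is not Gaussian.**

Suppose first that $W$ is as in (F2). If it is a Student field, choose the point so that $\tilde b\ne1/2$. Equation (8) becomes $\sum_kH_k(L)e^{-k\gamma L}=0$, where

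$$H_0=\mu_0V'-\mu_{0,z}+V_y,\qquad H_k=\mu_k(V'+k\gamma V+k\gamma_zL)-\mu_{k,z}\quad(k\ge1).$$

Each $(w+\theta-1)H_k$ is a finite linear combination of terms $w^c(\ln w)^j$, and $w\sim L$ as $L\to\infty$. Thus an $H_k$ that is not identically zero is eventually bounded below in modulus by a power of $L$. The terms after the $k$th sum to $O(Le^{-(k+1)\gamma L})$. By induction, every $H_k$ vanishes.

Take $k\ge1$ with $\mu_k\ne0$. Then $V'+k\gamma V$ is affine in $L$. However, it equals a constant plus $k\gamma\lambda L^{1-\theta}\{1+o(1)\}$, a contradiction.

Suppose next that $W$ is also unreflected Gumbel–Hougaard. Since $\ell$ is an analytic diffeomorphism from $(0,\infty)$ onto $\mathbb R$, both fields and identity (8) extend analytically to all real $L$. Put $\delta=\theta-1$ and $\zeta=\exp[\{L+\ell(w_0)\}/\delta]=we^{w/\delta}$. As $L\to-\infty$,

$$G(w)=\delta\,\zeta^{-\theta}\{1+(\theta+1)\zeta/\delta+O(\zeta^2)\},\tag{10}$$

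and the expression in braces is analytic in $(\zeta,\theta)$. With $\omega=\theta/\delta$, the right side of (8) is $O(|L|e^{-\omega L}+|L|e^{-\tilde\omega L})$. If $\omega\ne\tilde\omega$, the left side has exact order $e^{-(\omega+\tilde\omega)L}$, which is larger.

Hence $\theta(y)=\tilde\theta(z)$ whenever both exceed 1. By continuity, both functions equal one constant $\theta>1$.

If $w_0\ne\tilde w_0$, then (10) shows that the left side of (8) has exact order $\zeta^{1-2\theta}$. The right side is $O(|L|\zeta^{-\theta})$, which is smaller. So $w_0=\tilde w_0$ everywhere, contrary to (F3).

**Case 2: $V$ is Student and $W$ is not Gumbel–Hougaard.**

Differentiating the relation of the second vine in $x$ gives $f_{1|23}(x|y,z)=g(x,z)\,e(p;y,z)$. Up to reflection and a factor free of $p$, the function $e$ is one of

$$\Phi'\{\Phi^{-1}(p)\},\quad T_{\tilde n}'\{T_{\tilde n}^{-1}(p)\},\quad p(1-p),\quad p(1-p^{\tilde\kappa}),\quad p(1-p)\sqrt{1+4(\tilde R^2-1)p(1-p)}.$$

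Where the copula is $\Pi$, take $e=1$. In each case, $\partial\ln e/\partial p$ is bounded on compact subsets of $(0,1)$, uniformly over $\tilde n>1$, $0<\tilde\kappa<1$ and $\tilde R\ge1$.

Fix $x,x^*,y,y^*$ and let $z$ tend to its upper endpoint. By (5), $F_{1|23}(x|y,z)$ tends to a limit in $(0,1)$ that does not depend on $x$. Therefore

$$\frac{f_{1|23}(x|y,z)\,f_{1|23}(x^*|y^*,z)}{f_{1|23}(x^*|y,z)\,f_{1|23}(x|y^*,z)}\longrightarrow1.$$

By (5) again, the limit is the same cross-ratio formed from $\partial\xi/\partial x$, where $\xi(x,y)=T_{\nu(y)}^{-1}(a)$. Thus $\xi(x,y)=A(y)k(x)+B(y)$ with $A>0$, and $q=T_n^{-1}(p)$ is affine in $k(x)$. Differentiating $p=T_n(q)$ in $y$ yields, for some constants $\alpha_1,\beta_1$,

$$W=(\alpha_1q+\beta_1)T_n'(q)+\nu'(y)\,\partial T_n(q)/\partial n.$$

As $p\to0$, the tail expansion of $T_n$ gives, with $c_1,c_2>0$,

$$T_n'(q)\sim c_1p^{1+1/n},\qquad -qT_n'(q)=np-c_2p^{1+2/n}\{1+o(1)\},\qquad \frac{\partial T_n(q)}{\partial n}\sim\frac{p\ln p}{n}.\tag{11}$$

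Every field in the table, reflected or not, is $o(p\ln p)$ on the scale $p$. So $\nu'(y)=0$ and $W=O(p)$, which rules out the Gaussian family.

If $W$ were Frank, Plackett or Clayton, it would be analytic at one end, say $p=0$. Since $0<1/n<1$, (11) forces $\beta_1=0$. Then $W$ vanishes at $p=1/2$, which none of these fields does.

So $W$ is a Student field. At a point with $\tilde b\ne1/2$, compare the parts of its two expressions that are odd about $p=1/2$. The second expansion in (11) gives $n=\tilde n$. Such points are dense, so $\nu(y)=\tilde\nu(z)$ throughout. This is (c).

**Case 3: $V$ is Gaussian and $W$ is Frank, Plackett, Clayton or Gumbel–Hougaard.**

By (F1), one may assume that $W=cp+O(p^2)$ with $c\ne0$, and $W_z=c_zp+O(p^2)$. Let $s=-\Phi^{-1}(p)\to\infty$. Then $V'=\lambda s$ and $\Phi'(s)/p=s+1/s+O(s^{-3})$. Dividing (8) by $p$ gives

$$-\lambda c/s+O(s^{-3})=c_z-\lambda_y\Phi'(s)/p.$$

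This forces $\lambda_y=0$, then $c_z=0$, and then $\lambda c=0$, a contradiction.

**Case 4: $V$ is unreflected Clayton and $W$ is Frank, Plackett or Clayton.**

On the scale $L$, write $V=\lambda(1-e^{-\kappa L})$. Then $V_y$ is a linear combination of $1$, $e^{-\kappa L}$ and $Le^{-\kappa L}$, while

$$WV'-VW'=\lambda\{e^{-\kappa L}(\kappa W+W')-W'\}.$$

Unless $W$ is unreflected Clayton, (F2) holds with $\gamma=1$. For $k\ge1$, the term $e^{-(\kappa+k)L}$ then occurs only once in (8), with coefficient $\lambda(\kappa-k)\mu_k$. Hence all these $\mu_k$ vanish, contrary to (F2).

If $W$ is unreflected Clayton, the coefficient of $e^{-(\kappa+\tilde\kappa)L}$ gives $\kappa=\tilde\kappa$. So $\theta(y)=\tilde\theta(z)$ whenever both are positive. Continuity gives (d).

**Case 5: $V$ is Plackett and $W$ is Frank or Plackett.**

On the scale $r$, a Frank field has the Plackett form with $\tilde\alpha=0$ and $\tilde R=1$. Put $S=\sqrt{R^2+r^2}$ and define $\tilde S$ likewise. If $R\ne\tilde R$, then $1,S,\tilde S,S\tilde S$ are linearly independent over the rational functions of $r$. The coefficient of $S\tilde S$ in (8) is $\lambda\tilde\lambda r(S^{-2}-\tilde S^{-2})$ on the left and zero on the right. Hence $R=\tilde R$, which rules out Frank's family.

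Both families are thus Plackett, and $R=\tilde R$ wherever $\theta(y)\ne1$ and $\tilde\theta(z)\ne1$. For such a $z$, one has $\tilde R>1$ at every $y$. By continuity, the open set $\{\theta\ne1\}$ is also closed. So $\theta$ never equals 1, and neither does $\tilde\theta$.

Fix $x$. By (7), $m-\chi=\tilde m-\tilde\chi$. Call this number $\psi(y,z)$ and set $Z(y,z)=R\,(e^{\psi},e^{-\psi})$. The formulas for $Re^{\pm m}$ show that

$$Z(y,z)=(1-b)Z_0(y)+bZ_1(y)=(1-\tilde b)\tilde Z_0(z)+\tilde b\tilde Z_1(z).$$

Here $Z_0(y)$ and $Z_1(y)$ are distinct points of the hyperbola $\{(v_1,v_2):v_1v_2=1\}$ that depend continuously on $y$. The same holds for $\tilde Z_0(z)$ and $\tilde Z_1(z)$.

For fixed $z$, the points $Z(y,z)$ are collinear. Letting $z$ tend to its lower endpoint shows that any three points $Z_0(y)$ are collinear. A line meets the hyperbola at most twice, so the continuous map $Z_0$ is constant. The same applies to $Z_1$, $\tilde Z_0$ and $\tilde Z_1$. The two segments therefore coincide, and $\tilde b\equiv b$ or $\tilde b\equiv1-b$, contrary to (F3).

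The only combinations not covered by Cases 1–5 are (a) and (b). □

### Proofs of Lemmas 1 and 2

Both proofs use the following observation. Suppose that the pairs containing $i$ are all Gaussian, all Frank, or all Clayton with one constant $\theta>0$ and $X_i$ unreflected. Let $\Lambda(p)$ be the left side of (2), (3) or (4). Changing one coordinate other than $x_i$ adds a constant to the function $x_i\mapsto\Lambda(F_{i|-i})$. Changing these coordinates one at a time gives

$$\Lambda\{F_{i|-i}(x_i|\mathbf x_{-i})\}=k_i(x_i)+m_i(\mathbf x_{-i}),\tag{12}$$

where $k_i$ is a diffeomorphism onto $\mathbb R$. It is decreasing in the Clayton case and increasing otherwise. For Student pairs with one constant $\nu$, the changes are increasing affine maps, and so

$$T_n^{-1}\{F_{i|-i}(x_i|\mathbf x_{-i})\}=\{k_i(x_i)-m_i(\mathbf x_{-i})\}/\sigma_i(\mathbf x_{-i}).\tag{13}$$

**Proof of Lemma 1.** In the Clayton case, take $X_1$ unreflected and put $Y=e^{k_1(X_1)}$ and $\zeta=-e^{-m_1}$. In the Student case, put $Y=k_1(X_1)$ and $\zeta=m_1+\mathrm i\sqrt n\,\sigma_1$. Given $(y,z)$, the density of $Y$ is then proportional to a fixed negative power of $|t-\zeta(y,z)|$.

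If $X_2$ and $X_3$ were independent given $X_1$, then

$$\frac{\partial^2}{\partial y\,\partial z}\ln|t-\zeta|=-\operatorname{Re}\left\{\frac{\zeta_{yz}}{t-\zeta}+\frac{\zeta_y\zeta_z}{(t-\zeta)^2}\right\}$$

would not depend on $t$. The double pole of this rational function must then be absent, so $\zeta_y\zeta_z\equiv0$. But (4) and (5) show that $\zeta_y$ and $\zeta_z$ are both non-zero wherever $b\ne1/2$ and $\tilde b\ne1/2$. □

**Proof of Lemma 2.** Let $g$ be the density of $\mathbf Y$, where $Y_i=k_i(X_i)$ in parts (a) and (c), and $Y_i=e^{k_i(X_i)}$ in parts (b) and (d).

(a) By (12), each $Y_i$ is conditionally Normal with unit variance. Hence $-2\ln g=\sum t_i^2+Q$ with $Q$ multi-affine. The bivariate sections of $g$ are integrable, so each polynomial $\partial^2Q/\partial t_i\partial t_j$ is bounded by 2 in modulus and is therefore constant. Thus $\ln g$ is quadratic and $\mathbf Y$ is Normal.

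(b) By (12), the conditional density of $Y_i$ is proportional to $(1+e^{m_i}t_i)^{-2}$. Hence $P=g^{-1/2}$ is multi-affine. It is positive on $(0,\infty)^d$, and letting each variable tend to $0$ or $\infty$ shows that its coefficients are non-negative.

(c) Comparing (5) with (13) shows that, in each bivariate section, the score $T_\nu^{-1}(a)$ is affine in $t_i$. Each such section of $g$ is therefore proportional to a bivariate Student density. So $g^{-2/(\nu+2)}$ has total degree two in every pair of variables, and it equals $\sum c_it_i^2+Q$ with $Q$ multi-affine.

Positive definiteness of the sections gives $(\partial^2Q/\partial t_i\partial t_j)^2<4c_ic_j$, so $Q$ has degree at most two. An integrable negative power of a positive quadratic polynomial is a multivariate Student density.

(d) As in (b), $g=P^{-2-1/\theta}$, where $P$ is multi-affine with non-negative coefficients. Moreover,

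$$e^{m_i}=\frac{P_{10}+P_{11}t_j}{P_{00}+P_{01}t_j}.$$

By (4), this tends to zero as $x_j$ tends to its lower endpoint, that is, as $t_j\to\infty$. Hence $P_{11}=0$ for every pair, and $P=\lambda_0+\sum\lambda_it_i$.

Integrability forces $\lambda_0,\dots,\lambda_d>0$ and $\gamma=2+1/\theta-d>0$. The survival function of $\mathbf Y$ is then $(1+\sum\lambda_it_i/\lambda_0)^{-\gamma}$. Since each $Y_i$ is decreasing in $X_i$, the copula of $\mathbf X$ is Clayton's with parameter $1/\gamma$. □

## References

[1] K. Aas, C. Czado, A. Frigessi, H. Bakken, Pair-copula constructions of multiple dependence, Insurance Math. Econom. 44 (2009) 182–198.

[2] E.F. Acar, R.V. Craiu, F. Yao, Dependence calibration in conditional copulas: a nonparametric approach, Biometrics 67 (2011) 445–453.

[3] E.F. Acar, C. Genest, J. Nešlehová, Beyond simplified pair-copula constructions, J. Multivariate Anal. 110 (2012) 74–90.

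[4] B.C. Arnold, E. Castillo, J.M. Sarabia, Multivariate distributions with generalized Pareto conditionals, Statist. Probab. Lett. 17 (1993) 361–368.

[5] B.C. Arnold, E. Castillo, J.M. Sarabia, A conditional characterization of the multivariate normal distribution, Statist. Probab. Lett. 19 (1994) 313–315.

[6] B.C. Arnold, E. Castillo, J.M. Sarabia, Conditional Specification of Statistical Models, Springer, New York, 1999.

[7] I. Hobæk Haff, K. Aas, A. Frigessi, On the simplified pair-copula construction—simply useful or too simplistic? J. Multivariate Anal. 101 (2010) 1296–1310.

[8] S.L. Lauritzen, Graphical Models, Oxford University Press, Oxford, 1996.

[9] M. Mesfioui, J.-F. Quessy, Dependence structure of conditional Archimedean copulas, J. Multivariate Anal. 99 (2008) 372–385.

[10] T. Nagler, Simplified vine copula models: state of science and affairs, arXiv:2410.16806, 2025.

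[11] R.B. Nelsen, An Introduction to Copulas, second ed., Springer, New York, 2006.

[12] J. Stöber, H. Joe, C. Czado, Simplified pair copula constructions—limitations and extensions, J. Multivariate Anal. 119 (2013) 101–118.
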